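# WHEN CAN ONE SET OF SAFETY ANCHORS SERVE MANY TASKS? THE JOINT AVAILABLE-SPAN FRONTIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A provider who constrains fine-tuning with safety anchors fixes one update region before knowing which task will use it. The available-span theorem of Anonymous (2027) finds the best certified region for a single task under exact enforcement. We determine the frontier for any number of tasks, every rank budget, and both exact and soft enforcement. A prescribed ellipsoid of task progress is attainable if and only if an explicit matrix family passes an eigenvalue-counting test, and we construct the attaining constraints. We also replace the earlier sufficient risk threshold by the largest one its assumptions permit. The frontier gives a formula for utility over a whole task span, a sharp bound on the cost of sharing one design, and an approximation guarantee for finite task banks. Feasibility for one span is decidable in polynomial time. For two spans, or for a finite bank, it is NP-hard even when the free dimension is unrestricted.

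## 1 INTRODUCTION

Each of several tasks may have an excellent safe design while no safe design serves them all. Constraints that block a task when enforced exactly may admit it when given some tolerance. A one-task ceiling for exact constraints detects neither effect.

Anonymous (2027) reduces certified preservation to a spectral gate and describes the free spaces that a gradient pool can realize under it. That theorem gives the minimum constraint rank and the best utility for one task. For several tasks, the same work offers semidefinite upper bounds and shows that they can have a gap. It proves hardness when the free space must be a line and leaves the unrestricted case open.

We answer the joint question: given a pool, a risk ceiling, and a rank budget, which ellipsoids of task progress can one region guarantee? The answer uses Lagrange multipliers outside their usual range. A multiplier that makes the Lagrangian indefinite still constrains the tasks, provided one task direction is excused for each negative eigenvalue. Together these constraints are sufficient.

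Table 1 lists the improvements. The appendices contain all proofs.

**Table 1:** Comparison with the earlier available-span results.

| Question | Anonymous (2027) | This paper |
|---|---|---|
| Risk threshold | Sufficient | Best possible (Theorem 1) |
| Utility frontier | One task, exact enforcement | Any task ellipsoid, rank, and tolerance (Theorem 2) |
| Best utility on a span | Not determined | Explicit formula (Corollary 3) |
| Finite-bank relaxation | Upper bound | Two-sided bound and an exactness condition (Corollary 4) |
| Complexity, unrestricted free dimension | Open | One span in P; two spans or a bank NP-hard (Theorem 5) |

## 2 REGIONS, REQUIREMENTS, AND PRIOR WORK

**Protected risk.** An input $x$ has margin $m_\Delta(x)$ after a displacement $\Delta\in\mathbb R^p$, with gradient $g(x)$ at $\Delta=0$. The protected distribution $\nu$ has $m_0>0$ almost surely. For $\rho>0$ we use the contract of Anonymous (2027):

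$$\mathcal K=\{\Delta:\|\Delta\|\le\rho,\ \|J\Delta\|\le\zeta\},\qquad R_\nu(\mathcal K)=\sup_{\Delta\in\mathcal K}\nu(m_\Delta\le0).$$

The rows of $G$ are the available gradients. A *design* is an aggregate matrix $J=FG$ with a tolerance $\zeta\ge0$. Its rank is that of $J$. It is *exact* if $\zeta=0$ and *soft* otherwise.

**Drift and progress.** Fix an upper matrix $C\succeq\mathbb E_\nu gg^\top$ and put

$$\kappa(\mathcal K)=\rho^{-2}\max_{\Delta\in\mathcal K}\Delta^\top C\Delta,\qquad u(d)=\rho^{-1}\max_{\Delta\in\mathcal K}d^\top\Delta .$$

A design *passes the gate* at $\tau\ge0$ if $\kappa(\mathcal K)\le\tau$. The utility of a task $d\ne0$ is $u(d)/\|d\|$. For an exact design, with $P$ the projector onto $\ker J$, we have $\kappa=\lambda_{\max}(PCP)$ and $u(d)=\|Pd\|$.

**Joint requirements.** A *requirement* consists of a task matrix $D\in\mathbb R^{p\times r}$ and an $r\times r$ matrix $Z\succeq0$. A design *meets* it if

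$$u(Dy)^2\ge y^\top Zy\qquad\text{for every }y\in\mathbb R^r. \tag{1}$$

Orthonormal $D$ and $Z=tI$ ask for utility $\sqrt t$ throughout a span. For exact designs, (1) reads $D^\top PD\succeq Z$. The attainable $Z$ therefore determine every criterion that is monotone in the utilities of tasks in $\operatorname{range}D$.

**Preservation and shared subspaces.** Gradient projection is a standard way to protect earlier behavior (Farajtabar et al., 2020; Saha et al., 2021). Recent work bounds forgetting by the worst drift of an update subspace (Cosentino, 2026) or imposes chance constraints during training (Entesari and Fazlyab, 2026). Fair principal component analysis also selects one subspace for several objectives, and its relaxation is exact for two groups (Tantipongpipat et al., 2019). Peregudin (2026) proves a related exactness result for two determinant scores. Those results concern scalar scores, whereas the gate and (1) are matrix inequalities.

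**Quadratic forms.** We reuse the Schur reduction of Anonymous (2027) and the description of nonpositive subspaces by contractions (Gohberg et al., 2005). Our main algebraic tool, Lemma 6, is a subspace form of the lemma of Yuan (1990). It is a real, one-sided counterpart of the theorem of Li and Sze (2008) on common isotropic subspaces of two Hermitian forms. We prove it by their strategy of reducing to canonical blocks and pairing them. The inertia count in Lemma 7 is classical (Maddocks, 1988). Lemma 8 uses the factorization argument of Douglas (1966), and its soft rows correspond to the minimal upper bounds parametrized by Stott (2016). Eigenvalue multiplicity is a known source of exact relaxations (Beck, 2007). The contribution here is the frontier and its consequences.

## 3 FROM AN OPTIMAL RISK GATE TO THE JOINT FRONTIER

We first identify the best threshold. Curvature should be subtracted from the margin before Markov's inequality is applied.

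**Theorem 1 (Optimal spectral gate).** *Assume $\mathbb E_\nu gg^\top\preceq C$ and $\nu(m_0\le\gamma)\le b<1$. Assume that the margins have Hessian norm at most $L$ on the radius-$\rho$ ball, and that $\gamma_\rho=\gamma-L\rho^2/2>0$. Then every design satisfies*

$$R_\nu(\mathcal K)\le\min\{1,\ b+\rho^2\kappa(\mathcal K)/\gamma_\rho^2\}. \tag{2}$$

*If $\ker J\neq\{0\}$ and $\kappa(\mathcal K)>0$, the right side is the supremum of the risk over all models satisfying the assumptions.*

The proof is an elementary extremal Markov argument (Appendix B). For $b\le\epsilon<1$, the assumptions therefore guarantee risk at most $\epsilon$ for a design of rank below $p$ exactly when it passes the gate at

$$\tau=(\epsilon-b)(\gamma-L\rho^2/2)^2/\rho^2. \tag{3}$$

The earlier threshold is $(\gamma\sqrt{\epsilon-b}-L\rho^2/2)^2/\rho^2$, available only while the expression in parentheses is nonnegative. When $L>0$ and $\epsilon>b$, (3) is strictly larger. The radius at which curvature forces abstention also grows by the factor $(\epsilon-b)^{-1/4}$.

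The remaining results hold for any $\tau\ge0$. Let $S$ and $T$ be orthonormal bases of the row space and kernel of $G$, and let $q=\operatorname{rank}G$. The pool floor is $f=\lambda_{\max}(T^\top CT)$, or zero if $T$ is empty. Write $n_\pm$ for the numbers of positive and negative eigenvalues.

For a *level* $a\ge f$, put $A_a=T^\top CT-aI$. Let $E_a$ be an orthonormal basis of $\{v\in\operatorname{range}S:T^\top Cv\perp\ker A_a\}$, and let $h_a$ be its dimension. Define

$$M_a=E_a^\top\big(C-aI-CTA_a^\dagger T^\top C\big)E_a,\qquad k_S(a)=q-h_a+n_+(M_a).$$

At $a=\tau$ these are the objects of the one-task theorem. A level $a\in[f,\tau]$ is *admissible* if $a=\tau$ or $h_a=q$. Every level in $(f,\tau]$ is admissible.

Call $\eta>0$ *regular* if $I+\eta M_a$ is invertible, and set

$$\Phi_a(\eta)=\big(1+\eta(\tau-a)\big)\,D^\top\big[TT^\top+E_a(I+\eta M_a)^{-1}E_a^\top\big]D .$$

Level $a$ *accepts* $(D,Z)$ if

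$$n_+\big(Z-\Phi_a(\eta)\big)\le n_-(I+\eta M_a)\qquad\text{for every regular }\eta. \tag{4}$$

**Theorem 2 (Joint available-span frontier).** *Let $(D,Z)$ be any requirement.*

1. *Some exact design passes the gate and meets $(D,Z)$ if and only if $\tau\ge f$ and level $\tau$ accepts $(D,Z)$.*
2. *Some design of rank at most $k$, exact or soft, passes the gate and meets $(D,Z)$ if and only if an admissible level $a$ with $k_S(a)\le k$ accepts $(D,Z)$.*

*Each admissible accepting level yields such a design with $k_S(a)$ rows and tolerance $\zeta=\rho\sqrt{\tau-a}$.*

The level divides the drift allowance: $a$ goes to the free space and $\tau-a$ to the tolerance. Necessity follows by counting eigenvalues. For sufficiency, (4) produces one linear map from task coefficients to updates, and we build constraint rows that admit its whole image ellipsoid (Appendix A). Singular cases are included.

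Part 1 with $r=1$ recovers the earlier rank and utility ceiling. Combined with Theorem 1, part 2 describes exactly which requirements can be certified from $(C,b,\gamma,L)$ at each budget $k<p$.

## 4 TASK SPANS, TOLERANCE, AND THE COST OF SHARING

**A formula for a whole span.** Order the eigenvalues of an $r\times r$ symmetric matrix increasingly, and put $\lambda_j=+\infty$ for $j>r$.

**Corollary 3 (Span ceiling).** *Let $D$ have orthonormal columns, and suppose some design of rank at most $k$ passes the gate. Over all such designs,*

$$\sup\ \min_{\|y\|=1}u(Dy)^2=\sup_{\substack{a\text{ admissible}\\ k_S(a)\le k}}\ \inf_{\eta\text{ regular}}\ \lambda_{1+n_-(I+\eta M_a)}\big(\Phi_a(\eta)\big). \tag{5}$$

*For exact designs, the optimum is the term $a=\tau$ and is attained at rank $k_S(\tau)$.*

**Soft constraints can exceed the exact ceiling.** Take $C=\left[\begin{smallmatrix}1&2\\2&4\end{smallmatrix}\right]$ and $\tau=4$, with $e_2$ as both the pool and the task. Every passing exact design has utility zero. For $1<a\le4$ we have $M_a=a(5-a)/(a-1)$, so the infimum in (5) equals $1-4/(a(5-a))$. One soft row attains utility $3/5$, at the interior level $a=5/2$.

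**The cost of one shared design.** Write $M=M_\tau$ and $E=E_\tau$, and let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $M$. For a bank of unit tasks $d_i$ and $\mu_1<0$, put $\Omega=I+M/|\mu_1|$ and consider the semidefinite program

$$\bar t=\max\Big\{\min_i d_i^\top(TT^\top+EXE^\top)d_i:\ 0\preceq X\preceq I,\ \Omega^{1/2}X\Omega^{1/2}\preceq I\Big\}. \tag{6}$$

**Corollary 4 (Sharp cost of sharing).** *Suppose $\tau\ge f$ and $M$ has at least $r$ negative eigenvalues. Put $\theta=\mu_r/\mu_1$.*

1. *If each $y\in\mathbb R^r$ has its own passing exact design with $u(Dy)^2\ge y^\top Zy$, then one passing exact design meets $(D,\theta Z)$. No larger function of $\mu_1,\dots,\mu_r$ can replace $\theta$.*
2. *For a bank of any size spanning $r$ dimensions, the best value of $\min_i u(d_i)^2$ over passing exact designs lies in $[\theta\bar t,\bar t]$.*

If the smallest eigenvalue of $M$ is negative with multiplicity at least $r$, then $\theta=1$. In that case (6) is exact, and the span ceiling equals the worst one-task ceiling in the span. For a pool spanning $\mathbb R^p$, we have $M=C-\tau I$, which gives $\theta\ge1-\operatorname{tr}C/((p-r+1)\tau)$. Both corollaries are proved in Appendix C.

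## 5 WHICH REQUIREMENTS CAN BE DECIDED EFFICIENTLY

The test (4) involves two scalar parameters, however many tasks there are. This makes one requirement tractable. A second requirement is already enough for hardness.

**Theorem 5 (Complexity of joint feasibility).** *Let all input data be rational.*

1. *Both feasibility questions in Theorem 2 are decidable in polynomial time, with $p$, $r$, and $k$ part of the input.*
2. *For fixed $r$, and a bank of any size spanning $r$ dimensions, one can decide in polynomial time whether a passing exact design meets prescribed bounds $u(d_i)^2\ge t_i$.*
3. *It is NP-hard to decide whether a passing design has utility at least $1/\sqrt2$ on every task of a finite bank. The same holds for the union of two task spans, one of which is a plane. Neither statement restricts the rank or free dimension, and both hold whether or not soft designs are allowed.*

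Part 3 settles the case left open by Anonymous (2027). In the reduction, the first span forces the free space to be one of $2^n$ subspaces indexed by signs. The plane then imposes a PARTITION equation on those signs (Appendix D).

## 6 SCOPE, LIMITS, AND IMPLICATIONS

**What is settled.** For aggregate anchors, the trade-off among certified risk, rank, tolerance, and an ellipsoidal task requirement is now exact. A provider computes $\tau$ from (3) and tests the admissible levels within budget. If none accepts, no aggregation of that pool passes the gate and meets the requirement at that budget.

**What is not covered.** Literal anchor subsets are special designs, so our frontier is only an upper bound for them. Utility is first-order progress at the base model. The positive results on finite banks concern exact designs, because $u^2$ need not be quadratic for a soft design. Theorem 1 is optimal relative to its assumptions, and further distributional information can justify larger regions. The polynomial-time procedures use real quantifier elimination and are not claimed to be practical. The reduction proves weak NP-hardness only. We report no experiments.

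## 7 CONCLUSION

The one-task availability theorem is the scalar case of an inertia criterion that covers many tasks, soft enforcement, and every rank budget. The criterion measures what tolerance gains and what sharing costs. Unless P = NP, no efficiently decidable criterion extends it to two separate spans.

## REFERENCES

Anonymous. When Are Safety Anchors Enough? Availability and Certified Preservation. Under review, *ICLR*, 2027.

A. Beck. Quadratic Matrix Programming. *SIAM J. Optim.*, 17(4):1224–1238, 2007.

R. Cosentino. PLATE: Plasticity-Tunable Efficient Adapters for Geometry-Aware Continual Learning. arXiv:2602.03846, 2026.

R. G. Douglas. On Majorization, Factorization, and Range Inclusion of Operators on Hilbert Space. *Proc. AMS*, 17:413–415, 1966.

T. Entesari and M. Fazlyab. Beyond Average Safety: Chance-Constrained LLM Fine-tuning. arXiv:2609.29960, 2026.

M. Farajtabar, N. Azizan, A. Mott, and A. Li. Orthogonal Gradient Descent for Continual Learning. *AISTATS*, 2020.

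I. Gohberg, P. Lancaster, and L. Rodman. *Indefinite Linear Algebra and Applications*. Birkhäuser, 2005.

E. V. Haynsworth. Determination of the Inertia of a Partitioned Hermitian Matrix. *Linear Algebra Appl.*, 1:73–81, 1968.

R. M. Karp. Reducibility among Combinatorial Problems. In *Complexity of Computer Computations*, pp. 85–103, 1972.

C.-K. Li and N.-S. Sze. Canonical Forms, Higher Rank Numerical Ranges, Totally Isotropic Subspaces, and Matrix Equations. *Proc. AMS*, 136:3013–3023, 2008.

J. H. Maddocks. Restricted Quadratic Forms, Inertia Theorems, and the Schur Complement. *Linear Algebra Appl.*, 108:1–36, 1988.

A. Peregudin. Sharp Approximation Thresholds for Power Means of Common-Subspace Volumes. arXiv:2610.39148, 2026.

B. T. Polyak. Convexity of Quadratic Transformations and Its Use in Control and Optimization. *J. Optim. Theory Appl.*, 99:553–583, 1998.

J. Renegar. On the Computational Complexity and Geometry of the First-Order Theory of the Reals, Part I. *J. Symbolic Comput.*, 13(3):255–299, 1992.

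G. Saha, I. Garg, and K. Roy. Gradient Projection Memory for Continual Learning. *ICLR*, 2021.

N. Stott. Maximal Lower Bounds in the Löwner Order. arXiv:1612.05664, 2016.

U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, and S. Vempala. Multi-Criteria Dimensionality Reduction with Applications to Fairness. *NeurIPS*, 2019.

Y. Ye and S. Zhang. New Results on Quadratic Minimization. *SIAM J. Optim.*, 14(1):245–267, 2003.

Y. Yuan. On a Subproblem of Trust Region Algorithms for Constrained Optimization. *Math. Program.*, 47:53–63, 1990.

## A THE JOINT FRONTIER: PROOF OF THEOREM 2

Rescale so that $\rho=1$. Empty matrices have rank zero. We use two classical facts.

*Inertia additivity* (Haynsworth, 1968). The inertia of a symmetric block matrix is the inertia of an invertible diagonal block plus that of its Schur complement.

*Two-constraint duality* (Polyak, 1998; Ye and Zhang, 2003). For $\zeta>0$,

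$$\kappa(\mathcal K)=\min\{a+\beta\zeta^2:\ a,\beta\ge0,\ C\preceq aI+\beta J^\top J\}. \tag{7}$$

### A.1 Eliminating the forced-free directions

For a level $a\in[f,\tau]$, write

$$\sigma=\tau-a,\quad W=[T,\ E_a],\quad N=\operatorname{diag}(0,M_a),\quad \widetilde D=W^\top D,\quad \Omega_\eta=\frac{I+\eta N}{1+\eta\sigma}.$$

Then $\Phi_a(\eta)=\widetilde D^\top\Omega_\eta^{-1}\widetilde D$ and $n_-(\Omega_\eta)=n_-(I+\eta M_a)$. For every $v\in\mathbb R^p$,

$$\sup_t\,(v+Tt)^\top(C-aI)(v+Tt)=\begin{cases}v^\top WNW^\top v,&v\in\operatorname{range}W,\\+\infty,&\text{otherwise.}\end{cases} \tag{8}$$

Both sides ignore the $T$ component of $v$, so it suffices to check $v\in\operatorname{range}S$. The objective is then $t^\top A_at+2t^\top T^\top Cv+v^\top(C-aI)v$, with $A_a\preceq0$. It is bounded above exactly when $T^\top Cv\perp\ker A_a$. In that case $t=-A_a^\dagger T^\top Cv$ is a maximizer, which gives (8).

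Suppose $0\le a\le\tau$ and $C-aI$ is nonpositive on the kernel of a design. That kernel contains $\operatorname{range}T$, so $a\ge f$. By (8), it equals $\operatorname{range}T\oplus E_a\mathcal L$ for an $M_a$-nonpositive subspace $\mathcal L$. Since $\dim\mathcal L\le h_a-n_+(M_a)$,

$$\operatorname{rank}J\ge k_S(a). \tag{9}$$

### A.2 Necessity

Take a passing design that meets $(D,Z)$. We find an admissible level satisfying (9) and, for each regular $\eta$, a matrix $U$ with

$$\mathcal K\subseteq\{WUx:\|x\|\le1\},\qquad U^\top\Omega_\eta U\preceq I. \tag{10}$$

If $\zeta=0$, choose $a=\tau$ and let $U$ be an orthonormal basis of $W^\top\ker J$. Section A.1 gives $\tau\ge f$, the bound (9), and $U^\top NU\preceq0$. Hence (10) holds.

If $\zeta>0$, take a minimizer $(a,\beta)$ in (7). Then $\beta\zeta^2\le\tau-a=\sigma$. The form $C-aI$ is nonpositive on $\ker J$, so $a\ge f$ and (9) holds. Because $JT=0$, the supremum in (8) is at most $\beta\|Jv\|^2$ for every $v$. Thus $h_a=q$, the matrix $W$ is orthogonal, and $N\preceq\beta W^\top J^\top JW$. Put

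$$\Omega'=\frac{I+\eta\beta W^\top J^\top JW}{1+\eta\sigma}.$$

This matrix is positive definite and dominates $\Omega_\eta$. Also $v^\top\Omega'v\le1$ whenever $Wv\in\mathcal K$. So $U=(\Omega')^{-1/2}$ satisfies (10).

In both cases, (1) and (10) give $Z\preceq\widetilde D^\top UU^\top\widetilde D$. Apply inertia additivity to each diagonal block of $\left[\begin{smallmatrix}-\Omega_\eta^{-1}&U\\U^\top&-I\end{smallmatrix}\right]$ to get

$$n_+(UU^\top-\Omega_\eta^{-1})=n_-(\Omega_\eta)+n_+(U^\top\Omega_\eta U-I)=n_-(\Omega_\eta).$$

Since $Z-\Phi_a(\eta)\preceq\widetilde D^\top(UU^\top-\Omega_\eta^{-1})\widetilde D$, the test (4) follows.

### A.3 A common nonpositive subspace for two forms

**Lemma 6.** *Let $Q_0,Q_1$ be real symmetric matrices and put $Q_s=(1-s)Q_0+sQ_1$. Suppose $Q_s$ has at least $r$ nonpositive eigenvalues for a dense set of $s\in[0,1]$. Then both forms are nonpositive on a common $r$-dimensional subspace.*

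*Proof.* By continuity, the hypothesis holds for every $s\in[0,1]$. Subtract $\delta I$ from both matrices and add symmetric perturbations of norm below $\delta$. Every $Q_s$ then has at least $r$ negative eigenvalues.

Choose the perturbations so that $Q_0,Q_1$ are invertible and $Q_0^{-1}Q_1$ has distinct complex eigenvalues. This excludes only the zeros of a polynomial, and diagonal pairs show that the polynomial is nonzero. It suffices to treat the perturbed pair, because orthonormal bases of the resulting subspaces have a limit point as $\delta\downarrow0$.

Eigenvectors $z,z'$ of $Q_0^{-1}Q_1$ with different eigenvalues satisfy $z^\top Q_0z'=z^\top Q_1z'=0$, with no complex conjugation. The real space therefore splits into blocks that are mutually orthogonal for both forms. Each real eigenvalue gives a line, and each conjugate pair gives a plane.

Consider a plane with $Q_1z=\lambda Q_0z$ and $\lambda\notin\mathbb R$. Invertibility of $Q_0$ gives $\omega=z^\top Q_0z\ne0$. At the real vector $\xi z+\bar\xi\bar z$, the two forms equal $2\operatorname{Re}(\xi^2\omega)$ and $2\operatorname{Re}(\lambda\xi^2\omega)$. As $\xi$ ranges over $\mathbb C$, this pair takes every value in $\mathbb R^2$. The plane thus contains a vector negative for both forms and a vector positive for both. It contributes exactly one negative eigenvalue to every $Q_s$.

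On a line, the value of $Q_s$ is affine in $s$ and nonzero at both endpoints. Let $c$ count the planes together with the lines that are negative throughout $[0,1]$. Take one vector negative for both forms from each of these blocks. If $c\ge r$, we are done.

Otherwise put $\ell=r-c$. Each remaining line that is ever negative is negative exactly on an interval $[0,\alpha_i)$ or $(\alpha'_j,1]$, with endpoint in $(0,1)$. Order the endpoints as $\alpha_1\ge\alpha_2\ge\cdots$ and $\alpha'_1\le\alpha'_2\le\cdots$. Taking $s=0$ and $s=1$ shows that each list has at least $\ell$ entries.

Fix $i\le\ell$. At $s=\alpha_i$, at most $i-1$ lines of the first kind are negative. At least $\ell+1-i$ of the second kind must then be negative, so $\alpha'_{\ell+1-i}<\alpha_i$. Scale vectors on these two lines to have values $s-\alpha_i$ and $\alpha'_{\ell+1-i}-s$. Their sum has a constant negative value.

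We now have $c+\ell=r$ vectors, each negative for both forms. They use disjoint sets of blocks, so their span is the required subspace. ∎

### A.4 One linear choice of updates

**Lemma 7.** *If level $a$ accepts $(D,Z)$, there is a matrix $V$ with $r$ columns such that*

$$V^\top V\preceq I,\qquad V^\top NV\preceq\sigma I,\qquad \widetilde D^\top V=Z^{1/2}.$$

*Proof.* Fix a regular $\eta$, and put

$$\Gamma=\operatorname{diag}(\Omega_\eta,-I_r),\qquad X=\begin{bmatrix}\widetilde D\\-Z^{1/2}\end{bmatrix}.$$

Then $X^\top\Gamma^{-1}X=\Phi_a(\eta)-Z$, which has at most $n_-(\Omega_\eta)$ negative eigenvalues. For $t>0$, inertia additivity applied to $\left[\begin{smallmatrix}\Gamma&X\\X^\top&-I/t\end{smallmatrix}\right]$ gives

$$r+n_-(\Gamma+tXX^\top)=n_-(\Gamma)+n_+(I/t+X^\top\Gamma^{-1}X)\ge\big(n_-(\Omega_\eta)+r\big)+\big(r-n_-(\Omega_\eta)\big).$$

Hence some $U_t$ with $r$ orthonormal columns satisfies $U_t^\top(\Gamma+tXX^\top)U_t\preceq0$. Any limit point $U$ as $t\to\infty$ has $X^\top U=0$ and $U^\top\Gamma U\preceq0$.

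The space $\ker X^\top=\{(v,x):\widetilde D^\top v=Z^{1/2}x\}$ does not depend on $\eta$. On it, define

$$Q_0(v,x)=\|v\|^2-\|x\|^2,\qquad Q_1(v,x)=v^\top Nv-\sigma\|x\|^2 .$$

The form $Q_0+\eta Q_1$ is the restriction of $(1+\eta\sigma)\Gamma$, so it has at least $r$ nonpositive eigenvalues. All but finitely many $\eta>0$ are regular. Lemma 6, with $s=\eta/(1+\eta)$, gives an $r$-dimensional subspace of $\ker X^\top$ on which both forms are nonpositive.

On this subspace, $Q_0\le0$ makes $(v,x)\mapsto x$ injective. The subspace is therefore a graph $\{(Vx,x):x\in\mathbb R^r\}$, and $V$ has the three stated properties. ∎

### A.5 Constructing the rows

**Lemma 8.** *Let $M$ be symmetric, $\sigma\ge0$, and $V^\top MV\preceq\sigma I$. There is a matrix $J_0$ with $n_+(M)$ rows such that $\|J_0V\|\le\sqrt\sigma$, and such that $\|J_0w\|^2\le\sigma$ implies $w^\top Mw\le\sigma$.*

*Proof.* Write $M=M_+^\top M_+-M_-^\top M_-$, where $M_+$ has $n_+(M)$ rows. Put

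$$X=M_+V,\qquad Y=M_-V,\qquad \Sigma=Y^\top Y+\sigma I,\qquad K=X\Sigma^\dagger Y^\top .$$

The hypothesis says $X^\top X\preceq\Sigma$.

If $\sigma=0$, then $K=XY^\dagger$ and $\|Xx\|\le\|Yx\|$ for all $x$. Thus $KY=X$ and $\|K\|\le1$. Take $J_0=M_+-KM_-$. Then $J_0V=0$, and $J_0w=0$ implies $\|M_+w\|\le\|M_-w\|$.

If $\sigma>0$, then $\|X\Sigma^{-1/2}\|\le1$ and $\|Y\Sigma^{-1/2}\|<1$, so $\|K\|<1$. Take

$$J_0=(I-KK^\top)^{-1/2}(M_+-KM_-).$$

We have $M_+w=KM_-w+(I-KK^\top)^{1/2}J_0w$, and $[K,\ (I-KK^\top)^{1/2}]$ has orthonormal rows. Therefore $\|M_+w\|^2\le\|M_-w\|^2+\|J_0w\|^2$, that is, $w^\top Mw\le\|J_0w\|^2$. Finally,

$$X-KY=\sigma X\Sigma^{-1},\qquad KK^\top+\sigma X\Sigma^{-2}X^\top=X\Sigma^{-1}X^\top\preceq I .$$

These give $(X-KY)(X-KY)^\top\preceq\sigma(I-KK^\top)$, which is $\|J_0V\|\le\sqrt\sigma$. ∎

### A.6 Sufficiency

Let $a$ be admissible and accepting. Take $V$ from Lemma 7, and let $V_E$ be its block in the $E_a$ coordinates. Then $V_E^\top M_aV_E\preceq\sigma I$, so Lemma 8 supplies $J_0$.

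Form $J$ from the rows of $J_0E_a^\top$ and $q-h_a$ further rows spanning the orthogonal complement of $\operatorname{range}E_a$ in $\operatorname{range}S$. By admissibility, further rows occur only when $\sigma=0$. All $k_S(a)$ rows lie in the row space of $G$. Set $\zeta=\sqrt\sigma$.

Every $\Delta\in\mathcal K$ lies in $\operatorname{range}W$ and satisfies $\|J_0E_a^\top\Delta\|^2\le\sigma$. By (8) and Lemma 8,

$$\Delta^\top C\Delta\le a\|\Delta\|^2+\Delta^\top E_aM_aE_a^\top\Delta\le a+\sigma=\tau .$$

So the design passes the gate. The region also contains $WVx$ whenever $\|x\|\le1$. Hence

$$u(Dy)\ge\max_{\|x\|\le1}y^\top\widetilde D^\top Vx=\|Z^{1/2}y\|,$$

which is (1). Together with Section A.2, this proves Theorem 2. ∎

## B THE OPTIMAL GATE: PROOF OF THEOREM 1

Fix $\Delta\in\mathcal K$. If $m_0>\gamma$ and $m_\Delta\le0$, Taylor's theorem gives $|g^\top\Delta|\ge\gamma_\rho$. By Markov's inequality, this has probability at most $\Delta^\top C\Delta/\gamma_\rho^2$. Adding $b$ proves (2).

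For sharpness, let $\Delta_*$ maximize $\Delta^\top C\Delta$ on $\mathcal K$, with value $c=\rho^2\kappa(\mathcal K)>0$. We may take $\|\Delta_*\|=\rho$. Indeed, a chord of the ball through $\Delta_*$ in a direction of $\ker J$ stays in $\mathcal K$, and a convex function on a chord is maximized at an endpoint.

Put $v=-C\Delta_*/c$. Then $v^\top\Delta_*=-1$, and Cauchy–Schwarz gives $c\,vv^\top\preceq C$. For small $\delta>0$, set

$$\pi=\min\{1-b,\ (c-b\delta^2)/(\gamma_\rho+\delta)^2\}.$$

Use the margins $m_\Delta=m_0+g^\top\Delta-L\|\Delta\|^2/2$, where

$$(m_0,g)=\begin{cases}(\delta,\ \delta v)&\text{with probability }b,\\(\gamma+\delta,\ (\gamma_\rho+\delta)v)&\text{with probability }\pi,\\(\gamma+\delta,\ 0)&\text{otherwise.}\end{cases}$$

The second moment is at most $c\,vv^\top$, so all assumptions hold. The update $\Delta_*$ flips the first two types, giving risk at least $b+\pi$. As $\delta\downarrow0$, this tends to the right side of (2). ∎

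## C SPANS AND SHARED DESIGNS

### C.1 Span ceiling: proof of Corollary 3

Put $j=n_-(I+\eta M_a)$. The inequality $n_+(tI-\Phi_a(\eta))\le j$ is equivalent to $t\le\lambda_{j+1}(\Phi_a(\eta))$. This eigenvalue is nonnegative, because $\Phi_a(\eta)=\widetilde D^\top\Omega_\eta^{-1}\widetilde D$ has at most $j$ negative eigenvalues. The infimum in (5) is therefore the largest $t\ge0$ for which level $a$ accepts $(D,tI)$. Now apply Theorem 2. ∎

### C.2 Cost of sharing: proof of Corollary 4

We first show that level $\tau$ accepts $(D,\theta Z)$ whenever

$$Z\preceq\Phi_\tau(\eta)\qquad\text{for }0<\eta<1/|\mu_1|. \tag{11}$$

Let $\eta$ be regular. If $\eta>1/|\mu_r|$, the right side of (4) is at least $r$, so the test holds.

Otherwise $\theta\eta<1/|\mu_1|$. Consider the vectors $y$ for which $E^\top Dy$ is orthogonal to the negative eigenspace of $I+\eta M$. They form a subspace of codimension at most $n_-(I+\eta M)$. Whenever $1+\eta\mu>0$, we have $(1+\eta\mu)^{-1}\ge\theta(1+\theta\eta\mu)^{-1}$. On this subspace, therefore,

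$$y^\top\Phi_\tau(\eta)y\ge\theta\,y^\top\Phi_\tau(\theta\eta)y\ge\theta\,y^\top Zy .$$

This proves (4) for $\theta Z$.

*Part 1.* Apply the necessity part of Theorem 2 to each one-column requirement $(Dy,\ y^\top Zy)$. This gives (11), and sufficiency then gives the shared design.

For sharpness, take a pool spanning $\mathbb R^{2r}$ and $\tau=|\mu_1|$. Let $C=\tau I+\operatorname{diag}(\ell I_r,\mu_1,\dots,\mu_r)$ with $\ell>0$, and let $D$ consist of the first $r$ coordinate vectors. Then $\Phi_\tau(\eta)=I/(1+\eta\ell)$. By Corollary 3, every unit task in the span has squared exact ceiling $1/(1+\ell/|\mu_1|)$. The squared exact ceiling of the whole span is $1/(1+\ell/|\mu_r|)$. The ratio of the second to the first tends to $\theta$ as $\ell\to\infty$.

*Part 2.* For $X=UU^\top$, the constraints in (6) say $U^\top U\preceq I$ and $U^\top\Omega U\preceq I$. An orthonormal basis of an $M$-nonpositive subspace satisfies both. By Section A.1, $\bar t$ is thus an upper bound.

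Conversely, take an optimal $X=UU^\top$. Convex combinations of the two constraints give $U^\top(I+\eta M)U\preceq I$ for $0<\eta<1/|\mu_1|$. Hence $X\preceq(I+\eta M)^{-1}$ on that range. With $D$ a basis of the bank's span, $Z=D^\top(TT^\top+EXE^\top)D$ satisfies (11). A design meeting $(D,\theta Z)$ has $u(d_i)^2\ge\theta\bar t$ for every $i$. ∎

## D COMPLEXITY: PROOF OF THEOREM 5

### D.1 Polynomial-time cases

We use the following consequence of Renegar (1992, Theorem 1.1). Consider a quantified sentence in a fixed number of real variables, whose quantifier-free part is a polynomial-time Boolean function of the signs of given integer polynomials. Its truth is decidable in time polynomial in the number, degrees, and coefficient lengths of those polynomials.

To avoid irrational bases, put $\widehat M_a=E_aM_aE_a^\top$ and $\Pi_a=TT^\top+E_aE_a^\top$. The bracket defining $\Phi_a$ equals $\Pi_a(I+\eta\widehat M_a)^{-1}$. Replacing $M_a$ by $\widehat M_a$ preserves $n_+(M_a)$, $n_-(I+\eta M_a)$, and regularity. At $a=\tau$, both $\widehat M_\tau$ and $\Pi_\tau$ are rational and computable by Gaussian elimination. At every other admissible level, $\Pi_a=I$.

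Let $T_0$ be a rational basis of $\ker G$, and put $H=C-aI$. The condition $a\ge f$ says that $a\ge0$ and $T_0^\top HT_0\preceq0$. For $a>f$, (8) gives

$$\widehat M_a=H-HT_0(T_0^\top HT_0)^{-1}T_0^\top H .$$

The entries are rational functions of $a$, which we reduce to lowest terms. Expand $A_a^{-1}$ in eigenvectors of $T^\top CT$. The pole at $f$ is absent exactly when $\operatorname{range}(T^\top CS)\perp\ker A_f$, that is, when $h_f=q$. In that case the value at $f$ is $\widehat M_f$. So the formula covers all admissible levels below $\tau$, and its denominators identify them.

By Descartes' rule, the inertia of a symmetric matrix is determined by the signs of the coefficients of its characteristic polynomial. For the matrices above, these coefficients are rational functions of $(a,\eta)$. Their numerators and denominators come from determinants of polynomial size in a fixed number of variables. They therefore have polynomial degree and bit length, and can be computed in polynomial time by interpolation. Each criterion in Theorem 2 is thus a sentence of the stated kind in at most two variables. This proves part 1.

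For part 2, choose a basis $D$ from the bank and write $d_i=Dy_i$. An exact design has $u(d_i)^2=y_i^\top D^\top PDy_i$. The bank is therefore feasible exactly when $\tau\ge f$ and level $\tau$ accepts some $Z\succeq0$ with $y_i^\top Zy_i\ge t_i$ for all $i$. This is a sentence in $r(r+1)/2+1$ variables.

### D.2 Hardness with unrestricted free dimension

PARTITION asks whether positive integers $w_1,\dots,w_n$ admit signs $s\in\{\pm1\}^n$ with $s^\top w=0$. It is NP-complete (Karp, 1972).

Use coordinates $(x,y,z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, and let the pool span the $(x,y)$ coordinates. Put

$$\Lambda=\operatorname{diag}(1,\dots,n),\qquad\tau=n,\qquad C=\tau I+\operatorname{diag}(\Lambda,-\Lambda,0)\succeq0 .$$

Here $f=\tau$. A passing soft design would force $a=\tau$ and $\beta=0$ in (7), contradicting $C\not\preceq\tau I$. So all passing designs are exact. Their free spaces consist of the $z$-axis together with any subspace $\mathcal L$ on which $x^\top\Lambda x\le y^\top\Lambda y$.

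All tasks have $z=0$. The bank consists of $(e_i,0)$ for $i\le n$ and the two vectors $(\mathbf 1,\pm w)$. The two spans are $\{(x,0):x\in\mathbb R^n\}$ and the plane spanned by $(\mathbf 1,\pm w)$. Their union contains the bank.

For a sign vector $s$, the subspace $\mathcal L_s=\operatorname{span}\{(e_i,s_ie_i):i\le n\}$ is allowed, and its projector satisfies

$$\|P(x,y)\|^2=\tfrac12\|(x,y)\|^2+\sum_i s_ix_iy_i. \tag{12}$$

If $s^\top w=0$, the last sum vanishes on both spans. Both spans, and hence the bank, then have utility $1/\sqrt2$.

Conversely, suppose an allowed $\mathcal L$ gives utility at least $1/\sqrt2$ on the bank. The task $(e_n,0)$ supplies a unit vector $(x,y)\in\mathcal L$ with $x_n^2\ge1/2$. Then

$$n/2\le x^\top\Lambda x\le y^\top\Lambda y\le n\|y\|^2\le n/2 .$$

Equality holds throughout, so this vector is a multiple of $v_n=(e_n,s_ne_n)$ for some sign $s_n$.

The form $\operatorname{diag}(\Lambda,-\Lambda)$ is semidefinite on $\mathcal L$ and vanishes at $v_n$. Thus $v_n$ is orthogonal to $\mathcal L$ for that form, which means $x_n=s_ny_n$ throughout $\mathcal L$. It follows that $\mathcal L$ is the Euclidean orthogonal sum of $\mathbb Rv_n$ and an allowed subspace supported on indices below $n$. The tasks $(e_i,0)$ with $i<n$ are orthogonal to $v_n$, so the argument repeats on that subspace. By induction, $\mathcal L=\mathcal L_s$ for some $s$.

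By (12), the last two tasks require $\pm s^\top w\ge0$, so $s^\top w=0$. The bank instance and the two-span instance are therefore each feasible exactly when the PARTITION instance is. ∎
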